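# The Size of a Gromov-Wasserstein Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fréchet mean of unlabeled networks under the quadratic Gromov-Wasserstein (GW) distance can have far more nodes than the networks being averaged. We study how many nodes are needed to come within a factor $1+\varepsilon$ of the optimal Fréchet value. For any $k$ networks with at most $n$ nodes and arbitrary real, possibly asymmetric, weights,
$$O\Big(\frac n\varepsilon\,\min\Big\{\sqrt k,\frac1\varepsilon\Big\}\Big)$$
nodes suffice. In particular, $O(n/\varepsilon^2)$ nodes suffice however many networks are averaged. For small $\varepsilon$, $k\ge2$ and $n\ge\varepsilon^{-2}$, the bound is optimal in the worst case up to a factor $O(\log^{3/2}(1/\varepsilon))$. It is optimal up to a constant if, in addition, either $k\le\varepsilon^{-2}/\log^3(1/\varepsilon)$, or $k\ge\varepsilon^{-2}$ and $n$ is large in terms of $\varepsilon$. The main tool is a random compression of an arbitrary finite network that barely increases its expected squared distance to any given $n$-node network. Our results concern size, not running time.

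## 1. Introduction

Graphs, distance matrices and covariance matrices are often collected without a common labeling of their rows and columns, and often in different sizes. The Gromov-Wasserstein distance compares such *networks* through couplings of their nodes. An average of a collection is then defined as a *Fréchet mean*, a network minimizing the average squared distance to the data.

Unlike an average of vectors, such a mean has no size given in advance. A coupling can split a node, and the splittings required by different inputs accumulate. Peyré, Cuturi and Solomon [11] let the user fix the size of the mean. Chowdhury and Needham [6] let it grow along a gradient descent. They control the growth through the empirical sparsity of optimal couplings, or through a compression step with no guarantee on the loss. Both approaches leave open how large a good average has to be.

The goal of this paper is to answer that question. A number of nodes linear in the size of a single input is always enough for a fixed accuracy, and this holds with no assumption on the weights and no dependence on the number of inputs.

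### 1.1 Previous Work

The GW distance was introduced by Mémoli [9] and extended to networks in [5]. Sturm [15] developed its Riemannian structure, on which the averaging scheme of [6] is built. Beier, Beinert and Steidl [3] described free-support means through multi-marginal couplings, and Beier and Beinert [2] analyzed the associated fixed-point iteration.

Some size bounds follow quickly from the multi-marginal description. An exact mean needs at most $n^k$ nodes. Since the objective involves only pairwise marginals, Carathéodory's theorem lowers this to $O(k^2n^2)$. Sampling inputs from an optimal alignment gives a $(1+\varepsilon)$-approximate mean with $n^{\lceil1/\varepsilon\rceil}$ nodes. We know of no earlier general bound that is linear in $n$. Sparse optimal couplings are known to exist when the GW objective is concave; see Vayer [16]. Beier and Eckstein [4] study how closely a single space can be approximated in GW distance by a small one. We approximate the Fréchet value, and our small network need not be close to an exact mean.

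The Wasserstein problem is linear in the coupling, and there an exact barycenter with at most $kn$ atoms exists [1]. Prabhu, Schwiegelshohn, Shyam and Waingarten [12] construct coresets of size $\tilde O(n\varepsilon^{-6})$ that preserve the 2-Wasserstein distance to all $n$-point measures. Neither result applies directly to the quadratic GW objective.

Our proofs borrow several ideas. Rounding by projecting a Gaussian vector onto a convex set is due to Rothvoss [14], and iterating such roundings to obtain linear-size sparsifiers appears in [13]. Gaussian integration by parts is applied to projections in [10]. One of our lower bounds concentrates the nodes of each input on a small fraction of many independent blocks, as in the coreset lower bound of Huang, Li and Wu [8].

### 1.2 Contributions

We prove that $k$ networks with at most $n$ nodes have a $(1+\varepsilon)$-approximate mean with $O(\frac n\varepsilon\min\{\sqrt k,\frac1\varepsilon\})$ nodes (Theorem 1). The two terms come from two compression theorems. One sparsifies a joint alignment of the inputs (Theorem 5). The other compresses a single network without looking at the inputs (Theorem 6). Given optimal couplings and partitions, it yields a bounded-size version of the descent in [6] that reaches approximate stationarity at an explicit rate (Corollary 7).

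For small $\varepsilon$, $k\ge2$ and $n$ large in terms of $\varepsilon$, we prove matching worst-case lower bounds. The exception is the window $\varepsilon^{-2}/\log^3(1/\varepsilon)<k<\varepsilon^{-2}$, where a factor of at most $O(\log^{3/2}(1/\varepsilon))$ remains. Longer proofs are in the appendices.

## 2. Preliminaries on the GW distance and Fréchet means

### 2.1 Networks and the GW distance

A *network* $X=(X,\omega_X,\mu_X)$ consists of a finite set, a kernel $\omega_X:X\times X\to\mathbb R$, and a probability measure on $X$. Nodes of mass zero are discarded. Let $\mathcal N_n$ denote the networks with at most $n$ nodes.

For a kernel $f$, a signed measure $\delta$ and a nonnegative measure $\pi$ on a finite set, write
$$I_\delta(f)=\sum_{z,z'}f(z,z')\delta(z)\delta(z'),\qquad \|f\|_\pi^2=I_\pi(f^2).$$
Kernels are pulled back along projections without change of notation. The GW distance is
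$$d(X,Y)=\min_\pi\|\omega_X-\omega_Y\|_\pi,$$
where $\pi$ ranges over couplings of $\mu_X$ and $\mu_Y$. This is twice the distance used in [6], which affects none of our ratios.

A kernel acts as an integral operator on $L^2(\pi)$, with Hilbert-Schmidt norm $\|f\|_\pi$. If it is pulled back from an $n$-point set, its rank is at most $n$. A kernel of rank $r$ has trace norm at most $\sqrt r\,\|f\|_\pi$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.2 Joint alignments

Fix networks $Y_1,\dots,Y_k$ and positive weights $\lambda_i$ summing to one. The *Fréchet functional* is
$$F(X)=\sum_i\lambda_i\,d(X,Y_i)^2,\qquad F_*=\inf_XF(X).$$

A *joint alignment* is a finite probability space $(\Omega,\mu)$ with measure-preserving maps $\tau_i:\Omega\to Y_i$. Let $\omega_i$ be the pullback of $\omega_{Y_i}$, and put
$$\bar\omega=\sum_i\lambda_i\omega_i,\qquad V(\mu)=\sum_i\lambda_i\|\omega_i-\bar\omega\|_\mu^2 .$$
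The network $(\Omega,\bar\omega,\mu)$ has Fréchet value at most $V(\mu)$.

Conversely, given $X$, glue optimal couplings of $X$ with the $Y_i$, conditionally independently given the node of $X$. This produces a joint alignment with
$$F(X)=V(\mu)+\|\omega_X-\bar\omega\|_\mu^2. \tag{1}$$
Now $V$ depends only on the joint law of the $\tau_i$, which ranges over a polytope. Hence $F_*=\min V$, and a finite network attains it, as in [3]. The same argument shows that infinite measure networks do no better.

### 2.3 Approximate Fréchet means

Let $\mathsf M(n,k,\varepsilon)$ be the least $M$ with the following property: every weighted collection of at most $k$ networks in $\mathcal N_n$ admits some $X\in\mathcal N_M$ with $F(X)\le(1+\varepsilon)F_*$.

**Theorem 1.** *There are universal constants $c,C,\varepsilon_0>0$ such that the following hold.*

*(a) For all $n,k\ge1$ and $0<\varepsilon<1$,*
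$$\mathsf M(n,k,\varepsilon)\le C\,\frac n\varepsilon\min\Big\{\sqrt k,\frac1\varepsilon\Big\}.$$

*(b) If $\varepsilon\le\varepsilon_0$, $k\ge2$ and $n\ge\varepsilon^{-2}$, then*
$$\mathsf M(n,k,\varepsilon)\ge c\,\frac n\varepsilon\min\Big\{\sqrt k,\frac1{\varepsilon\log^{3/2}(1/\varepsilon)}\Big\}.$$

*(c) If $\varepsilon\le\varepsilon_0$, $k\ge\varepsilon^{-2}$ and $n\ge n_0(\varepsilon)$, then $\mathsf M(n,k,\varepsilon)\ge cn/\varepsilon^2$.*

*The lower bounds are witnessed by equally weighted collections of at most $k$ symmetric networks with entries in $[0,1]$.*

**Example 2** (Opposing diagonals). Let $Y_1,Y_2$ have $n$ nodes of equal mass, with kernels $I$ and $-I$. A coupling $\pi$ has squared distortion $2/n+2\sum_{i,j}\pi_{ij}^2$. The only optimal coupling is the product, which has $n^2$ nonzero entries. A coupling spread evenly over $n/\varepsilon$ entries is nevertheless optimal up to a factor $1+\varepsilon$.

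## 3. Compression

Both compression procedures repeatedly perturb the node masses so that a fixed fraction of them become zero. The perturbation is centered, so its first-order effect vanishes on average. Two lemmas control what remains.

### 3.1 Rounding node masses

**Lemma 3.** *Let $W\subset\mathbb R^m$ be a subspace of dimension at most $p$, and let $g$ be a standard Gaussian vector. Let $s$ be the point of $[-1,1]^m$ nearest to $g$, and $v$ the point of $W^\perp\cap[-1,1]^m$ nearest to $g$. Then:*

*(a) $\mathbb Ev=0$ and $\mathbb E\,vv^T\preceq I$;*

*(b) $\mathbb E|s-v|^2\le p$;*

*(c) $\mathbb E\,\#\{i:|v_i|=1\}\ge m/5-p$.*

Part (b) lets us round first, using $s$, and impose $p$ linear constraints afterwards at small cost. The vector $s$ does not depend on the constraints.

Let $\mathcal A$ be a partition of a finite probability space $(\Omega,\pi)$. Call a random signed measure $\delta$ *$a$-balanced on $\mathcal A$* if, for every cell $A$ and every function $f$,
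$$\delta(A)=0\ \text{ a.s.},\qquad \mathbb E\Big(\int_Af\,d\delta\Big)^2\le a\,\pi(A)\int_Af^2\,d\pi .$$

**Lemma 4.** *Suppose $\delta$ is $a$-balanced on $\mathcal A$ and $b$-balanced on $\mathcal B$. Let the kernel $U$ be constant on products of cells of $\mathcal A$, and $U'$ constant on products of cells of $\mathcal B$. Then*
$$\mathbb E\,\big|I_\delta\big((U-U')^2\big)\big|\le2\sqrt{ab}\;\|U-U'\|_\pi^2 .$$

Both bounds in Theorem 1(a) owe their square roots to this geometric mean.

### 3.2 Compressing an alignment

**Theorem 5.** *There are universal $C_0,C$ with the following property. Let $(\Omega,\mu)$ be a joint alignment of $k$ networks in $\mathcal N_n$, and let $M\ge C_0kn$. Then some measure $\mu'$, supported on at most $M$ points of $\Omega$, is a joint alignment with the same maps and satisfies*
$$V(\mu')\le\Big(1+C\frac{\sqrt k\,n}{M}\Big)V(\mu).$$

The alignment need not be optimal. Taking $k=2$, any coupling of two networks in $\mathcal N_n$ can be replaced by one with $O(n/\varepsilon)$ nonzero entries, increasing the squared distortion by a factor of at most $1+\varepsilon$. This includes the dense couplings produced by entropic regularization, whose use was raised as a challenge in [6].

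### 3.3 Compressing a network

Theorem 5 preserves $kn$ marginal constraints exactly, so it cannot go below order $kn$ nodes. The next result has no such limit.

**Theorem 6.** *There are universal $C_0,C$ with the following property. For every network $X$ and all $M\ge C_0n$, there is a random network $X'\in\mathcal N_M$, whose law depends only on $X,n,M$, such that*
$$\mathbb E\,d(X',Y)^2\le\Big(1+C\sqrt{n/M}\Big)\,d(X,Y)^2\qquad\text{for every }Y\in\mathcal N_n .$$
*The entries of $\omega_{X'}$ are convex combinations of those of $\omega_X$, and $\omega_{X'}$ is symmetric if $\omega_X$ is.*

The construction partitions $X$ into $n$ cells, pairs nodes within cells, and moves mass at random inside each pair. The coupling with $Y$ is repaired afterwards, separately for each $Y$, using Lemma 3(b).

*Proof of Theorem 1(a).* If $\sqrt k\le1/\varepsilon$, apply Theorem 5 to an optimal alignment with $M=\lceil C\sqrt k\,n/\varepsilon\rceil$. This is at least $C_0kn$ when $C$ is large enough.

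Otherwise apply Theorem 6 to an exact mean, with $M=\lceil Cn/\varepsilon^2\rceil$. Summing over the inputs gives $\mathbb EF(X')\le(1+\varepsilon)F_*$, so some outcome satisfies the required bound. ∎

### 3.4 Compressed descent

Start from $X_0=Y_i$ with probability $\lambda_i$. Given $X_t$, form the alignment in (1) and let $\Gamma_t=\|\omega_{X_t}-\bar\omega\|_\mu$. This is the norm of the averaged log vector of [6]. Take the full step to $(\Omega,\bar\omega,\mu)$, and compress it by Theorem 6 to obtain $X_{t+1}$.

**Corollary 7.** *Let the inputs lie in $\mathcal N_n$, with $F_*>0$, and let $0<\varepsilon<1$. If the compression uses $M=\lceil Cn/\varepsilon^2\rceil$, then every $X_t$ lies in $\mathcal N_M$, and for all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\,\frac{\Gamma_t^2}{F(X_t)}\le\varepsilon+\frac{\log2}{T}.$$

*Proof.* By (1) and Theorem 6, $\mathbb E[F(X_{t+1})\mid X_t]\le(1+\varepsilon)(F(X_t)-\Gamma_t^2)$. Jensen's inequality gives
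$$\mathbb E\log F(X_{t+1})\le\mathbb E\log F(X_t)+\varepsilon-\mathbb E\big[\Gamma_t^2/F(X_t)\big].$$
In an optimal alignment, $\mathbb EF(X_0)\le\sum_{i,j}\lambda_i\lambda_j\|\omega_i-\omega_j\|_\mu^2=2F_*$. Sum over $t$ and use $F(X_T)\ge F_*$. ∎

The network formed before each compression may have more than $M$ nodes.

## 4. Lower bounds

### 4.1 Networks with features

A *featured network* $B$ is a network together with a map $u_B:B\to\mathbb R^h$. As in the fused GW distance [7], put
$$D(B,B')^2=\min_\pi\Big(\|\omega_B-\omega_{B'}\|_\pi^2+\int|u_B-u_{B'}|^2d\pi\Big).$$
Given $k$ featured networks $B_i$, let $\Phi(B)=\frac1k\sum_iD(B,B_i)^2$ and $\Phi_*=\inf\Phi$. The next lemma turns a hard featured example into a hard example of ordinary networks.

**Lemma 8.** *Let the $B_i$ have symmetric kernels and $S$ nodes in total. Suppose that $\Phi(B)\ge\Phi_*+\Delta$ whenever $B$ has at most $M_0$ nodes. If $n\ge2\max\{h,S\}$ and $\varepsilon\Phi_*<\Delta/2$, then*
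$$\mathsf M(n,k,\varepsilon)>\frac{knM_0}{8S}.$$
*This is witnessed by $k$ equally weighted symmetric networks with entries in $[0,1]$.*

### 4.2 Opposing diagonals

Let $k\ge2$ and $b$ be powers of two, and write $kb=2^m$. Assign indices $\theta(i)\in[m]$ to $i=1,\dots,k-1$ cyclically. Define $k$ featured networks, all with uniform measures, as follows.

- $B_0$ has nodes $j\in\{\pm1\}^m$, kernel $-\sqrt{kb}\,\mathbf 1[j=j']$, and features $j/\sqrt m$.
- For $1\le i<k$, $B_i$ has nodes $(A,\sigma)\in[b]\times\{\pm1\}$, kernel $\sqrt b\,\mathbf 1[A=A']$, and features $\sigma e_{\theta(i)}/\sqrt k$.

As in Example 2, the kernels favor making $A$ and $j$ independent. The features make it costly for one node of the mean to serve several values of $j$.

**Proposition 9.** *If $b\ge2m^{3/2}$, then $\Phi_*\le6/k$, and every $B$ with at most $kb^2/4$ nodes satisfies $\Phi(B)\ge\Phi_*+1/(10k^{3/2}b)$.*

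*Proof of Theorem 1(b).* Let $L=\log_2(1/\varepsilon)$. Since $\mathsf M$ is nondecreasing in $k$, we may replace $k$ by the largest power of two that is at most $\min\{k,c'\varepsilon^{-2}L^{-3}\}$, where $c'$ is a small constant. For small $\varepsilon$, this is at least $2$.

Let $b$ be the largest power of two below $1/(120\varepsilon\sqrt k)$. Then $6kb\le\varepsilon^{-2}\le n$, so $m\le2L$. Also $b\ge L^{3/2}/(240\sqrt{c'})\ge2m^{3/2}$. Lemma 8 applies with $S\le3kb$ and $h=m$. It gives $\mathsf M>nkb/96\ge cn\sqrt k/\varepsilon$. ∎

### 4.3 Erased coordinates

Let $r\ge2$ and $m=4096r$, and let $f$ be a probability density on the grid $[r]^m$. For $z$ in the grid, write $z_{-\theta}$ for $z$ with coordinate $\theta$ erased.

For each $\theta\in[m]$, define $B_\theta$ as follows. Its measure is the law of $z_{-\theta}$ under $f$, and its kernel is zero. Its features are $(e_{z_1},\dots,e_{z_m})\in\mathbb R^{rm}$, with block $\theta$ replaced by zero. Each $B_\theta$ has at most $r^{m-1}$ nodes.

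**Proposition 10.** *There is a universal $c_1>0$ such that, for every $r\ge2$, some density $f$ has the following property. We have $\Phi_*=1-1/m$, and every $B$ with at most $c_1r^m$ nodes satisfies*
$$\Phi(B)\ge\Big(1+\frac{c_1}{2\sqrt r}\Big)\Phi_* .$$

*Proof of Theorem 1(c).* Take $r=\lfloor(c'/\varepsilon)^2\rfloor$ with $c'=\min\{c_1/5,1/64\}$. Then $m\le\varepsilon^{-2}\le k$ and $\varepsilon<c_1/(4\sqrt r)$. Apply Lemma 8 to these $m$ inputs, with $S\le mr^{m-1}$ and $h=rm$. For $n\ge2\max\{rm,\,mr^{m-1}\}$, it gives $\mathsf M>c_1nr/8$. ∎

## 5. Discussion

We have shown that the size of a good GW average grows linearly with the size of the inputs. In the ranges covered by Theorem 1, the worst-case size grows like $\sqrt k$ with the number of inputs, until it levels off near $k=\varepsilon^{-2}$.

Several questions remain. The logarithmic gap just below $k=\varepsilon^{-2}$ is open, and our $n_0(\varepsilon)$ is as large as $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$. The lower-bound examples are not metric spaces, so metric inputs may admit smaller means. The example in Section 4.2 relies on diagonal entries, which agrees with the observation in [6] that diagonals drive the growth of the iterates. Finally, our constructions use optimal couplings and partitions, and we give no efficient way to find them.

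## A. Proofs for Section 3

### Proof of Lemma 3

The map $g\mapsto v$ is odd and 1-Lipschitz. Part (a) follows from the Gaussian Poincaré inequality $\operatorname{Var}\phi(g)\le\mathbb E|\nabla\phi(g)|^2$, applied to $\phi=\langle a,v\rangle$.

Let $\chi$ denote coordinatewise clipping to $[-1,1]$, so that $s=\chi(g)$. Let $P_W$ be the orthogonal projection onto $W$. For $\eta>0$, let $v_\eta$ minimize $|g-u|^2+\eta^{-1}|P_Wu|^2$ over $u\in[-1,1]^m$. As a proximal map, $v_\eta$ is Lipschitz in $g$, and $v_\eta\to v$ pointwise as $\eta\to0$. Its optimality condition reads
$$v_\eta=\chi(g-y),\qquad y=\eta^{-1}P_Wv_\eta .$$

Let $K$ be a matrix whose columns form an orthonormal basis of $W$. Let $\mathsf D$ be the diagonal matrix with entries $\mathbf 1[|g_i-y_i|<1]$. Once we specify which coordinates are clipped to $+1$ and which to $-1$, the optimality condition is linear. So $y$ is piecewise affine in $g$, and almost everywhere its Jacobian is
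$$J=K(K^T\mathsf DK+\eta I)^{-1}K^T\mathsf D .$$
Thus $J_{ii}\ge0$ and $\operatorname{tr}J=\operatorname{tr}(\mathsf DJ)\le p$.

Since $\chi$ is nondecreasing and 1-Lipschitz, and $\langle v_\eta,y\rangle=\eta|y|^2\ge0$, we have
$$|s-v_\eta|^2\le\langle s-v_\eta,y\rangle\le\langle s,y\rangle .$$
Let $\varphi$ be the standard normal density, and set $\psi(t)=\varphi(t)^{-1}\int_t^\infty\chi\varphi$. This function is even. It takes values in $[0,1]$, because $\int_t^\infty x\varphi(x)\,dx=\varphi(t)$. Integration by parts gives
$$\mathbb E\langle s,y\rangle=\sum_i\mathbb E\,\psi(g_i)J_{ii}\le p .$$
Letting $\eta\to0$ proves (b).

The Jacobian of $v_\eta$ is $\mathsf D-\mathsf DJ$, so another integration by parts gives
$$\mathbb E\operatorname{tr}\mathsf D-p\le\mathbb E\langle g,v_\eta\rangle\le\mathbb E\|g\|_1=m\sqrt{2/\pi}\le4m/5 .$$
Exactly $m-\operatorname{tr}\mathsf D$ coordinates of $v_\eta$ have modulus one. This count is upper semicontinuous in the vector, so the reverse Fatou lemma proves (c). ∎

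### Proof of Lemma 4

Define $T_{\mathcal A}f(z)=\pi(A)^{-1}\int_Af\,d\delta$ for $z\in A\in\mathcal A$. This operator kills functions that are constant on cells, and $\mathbb E\|T_{\mathcal A}f\|^2\le a\|f\|^2$ in $L^2(\pi)$. Define $T_{\mathcal B}$ in the same way.

Since $\delta$ gives every cell mass zero, $I_\delta(U^2)=I_\delta(U'^2)=0$. So it suffices to bound $I_\delta(UU')$.

Let $\alpha$ be $T_{\mathcal B}$ applied to $U$ in its first variable. Let $\beta$ be $T_{\mathcal A}$ applied to $U'$ in its second variable. Both are constant on each set $B\times A$, with $B\in\mathcal B$ and $A\in\mathcal A$. Summing over these sets gives
$$I_\pi(\alpha\beta)=\sum_{B,A}\int_BU(z,A)\,d\delta(z)\int_AU'(B,z')\,d\delta(z')=I_\delta(UU').$$

Replacing $U$ by $U-U'$ does not change $\alpha$, and replacing $U'$ by $U'-U$ does not change $\beta$. Hence $\mathbb E\|\alpha\|_\pi^2\le b\|U-U'\|_\pi^2$ and $\mathbb E\|\beta\|_\pi^2\le a\|U-U'\|_\pi^2$. The Cauchy-Schwarz inequality finishes the proof. ∎

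### Proof of Theorem 5

Suppose that $\mu$ has $N\ge40kn$ atoms, and write $V=V(\mu)$. We show that $N/80$ atoms can be removed while multiplying $V$ by at most $1+C\sqrt k\,n/N$. Repeating this until at most $M$ atoms remain proves the theorem, because the successive values of $N$ decrease geometrically.

Relabel the inputs so that $\|\omega_1-\bar\omega\|_\mu^2\le V$. Put $H_i=\omega_i-\omega_1$ and $R=\bar\omega-\omega_1=\sum_i\lambda_iH_i$. Then
$$V(\mu)=I_\mu(q),\qquad q=\sum_i\lambda_iH_i^2-R^2,\qquad\sum_i\lambda_i\|H_i\|_\mu^2\le2V .$$
Each $H_i$ has rank at most $2n$, so $R$ has trace norm at most $2\sqrt{nV}$.

Let $\hat R_{xy}=\sqrt{\mu(x)\mu(y)}\,R(x,y)$, and set $P=(\hat R\hat R^T)^{1/2}$ and $P'=(\hat R^T\hat R)^{1/2}$. Define
$$\gamma(x)=P_{xx}+P'_{xx},\qquad \ell_i(x)=\mu(x)/\mu_{Y_i}(\tau_i(x)).$$
Then $\sum_x\gamma(x)\le4\sqrt{nV}$ and $\sum_x\ell_i(x)\le n$. By Markov's inequality, the set $S$ of points satisfying
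$$\ell_1(x)\le\frac{6n}N,\qquad\sum_i\ell_i(x)\le\frac{6kn}N,\qquad\gamma(x)\le\frac{24\sqrt{nV}}N$$
has at least $N/2$ elements.

For $v\in[-1,1]^S$, let $\delta(x)=v_x\mu(x)$ on $S$ and $\delta=0$ elsewhere. We require that $\delta$ give mass zero to every fiber of every $\tau_i$. We also require that the term of $I_{\mu+\delta}(q)$ linear in $v$ vanish. These are at most $kn+1$ linear conditions, and we draw $v$ from Lemma 3 subject to them. Then $\mu+\delta$ is a joint alignment, and $V(\mu+\delta)=V+I_\delta(q)$.

By Lemma 3(a), $\delta$ is $(6n/N)$-balanced on the fibers of $\tau_1$, and $(6kn/N)$-balanced on the fibers of each $\tau_i$. Lemma 4 gives
$$\mathbb E|I_\delta(H_i^2)|\le12\sqrt k\,(n/N)\,\|H_i\|_\mu^2 .$$

The block matrix $\left(\begin{smallmatrix}P&\hat R\\ \hat R^T&P'\end{smallmatrix}\right)$ is positive semidefinite. By the Schur product theorem, so is its entrywise square. Writing $\circ$ for the entrywise product, we obtain
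$$2|I_\delta(R^2)|=2|v^T(\hat R\circ\hat R)v|\le v^T(P\circ P+P'\circ P')v .$$
The right side has expectation at most $\sum_{x\in S}\gamma(x)^2\le96\,nV/N$. Altogether, $\mathbb E|I_\delta(q)|\le C\sqrt k\,(n/N)V$.

By Lemma 3(c), the expected number of coordinates with $|v_x|=1$ is at least $|S|/10$. So this number is at least $|S|/20$ with probability at least $1/20$. By Markov's inequality, some such outcome also has $|I_\delta(q)|\le21C\sqrt k\,(n/N)V$. Replacing $v$ by $-v$ if necessary, at least $|S|/40\ge N/80$ coordinates equal $-1$. These points have mass zero under $\mu+\delta$. ∎

### Proof of Theorem 6

It suffices to construct, for a network $X$ with $N\ge C_0n$ nodes, a random network $X'$ with at most $79N/80$ nodes such that
$$\mathbb E\,d(X',Y)^2\le\big(1+C\sqrt{n/N}\big)\,d(X,Y)^2\qquad\text{for all }Y\in\mathcal N_n. \tag{2}$$
Indeed, repeat this step while the number of nodes $N_t$ exceeds $M$. Then $d(X_t,Y)^2\big/\prod_{u<t}(1+C\sqrt{n/N_u})$ is a supermartingale. Along every path the product is at most $\exp(C'\sqrt{n/M})$, for a universal $C'$, which gives the theorem.

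**The construction.** Write $\omega=\omega_X$ and $\mu=\mu_X$. For a partition of $X$, let $\omega_0$ be the kernel of block averages of $\omega$. Among partitions with at most $n$ cells, choose one minimizing $\rho=\|\omega-\omega_0\|_\mu$. Put $R=\omega-\omega_0$ and
$$e(x)=\mu(x)\sum_{x'}\mu(x')\big(R(x,x')^2+R(x',x)^2\big).$$
Call a node $x$ in the cell $A$ *light* if
$$e(x)\le8\rho^2/N\qquad\text{and}\qquad\mu(x)\le(4n/N)\,\mu(A).$$
By Markov's inequality, at least $N/2$ nodes are light. Pairing light nodes within cells gives $m\ge N/8$ disjoint pairs $\{x_i,x_i'\}$, labeled so that $w_i:=\mu(x_i)\le\mu(x_i')$.

For $u\in[-1,1]^m$, define the probability measure
$$\mu^u=\mu+\sum_iu_iw_i(\mathbf 1_{x_i}-\mathbf 1_{x_i'}).$$
Let $R'$ be $R$ with its entries on each block $\{x_i,x_i'\}^2$ set to zero. With $s$ as in Lemma 3, put
$$X'=(X,\ \omega_0+R',\ \mu^s).$$
Its entries are entries of $\omega$ or of $\omega_0$, and it is symmetric if $\omega$ is.

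The node $x_i$ disappears when $s_i=-1$. These events are independent, and each has probability greater than $0.15$. By Chebyshev's inequality, at least $m/10$ nodes disappear with probability at least $1-C/N$. Conditioning on this event multiplies the expectation of any nonnegative quantity by at most $1+O(1/N)$. It therefore suffices to prove (2) without conditioning.

Fix $Y\in\mathcal N_n$ and an optimal coupling $\pi$ of $X$ and $Y$. Write $d=d(X,Y)$ and $\sigma_x=\pi(x,\cdot)/\mu(x)$.

**Step 1: $\rho^2\le2d^2$.** Assign each $x$ to a node $y\in Y$ minimizing
$$\int\big[(\omega(x,x')-\omega_Y(y,y'))^2+(\omega(x',x)-\omega_Y(y',y))^2\big]\,d\pi(x',y').$$
The $\mu$-average of these minima is at most $2d^2$. Let $\Pi$ be conditional expectation onto the resulting partition. Since cell averages are best approximations,
$$\|(I-\Pi)\omega\|_\mu^2+\|\omega(I-\Pi)\|_\mu^2\le2d^2 .$$
The claim follows from the orthogonal decomposition $\omega-\Pi\omega\Pi=(I-\Pi)\omega+\Pi\omega(I-\Pi)$.

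In particular, the kernel $H=\omega_0-\omega_Y$ on $X\times Y$ satisfies $\|H\|_\pi\le3d$. Its rank is at most $2n$.

**Step 2: changing the kernel.** The kernel $R''=R-R'$ is block diagonal, and each block has Hilbert-Schmidt norm at most $4\rho/\sqrt N$. So its operator norm obeys the same bound. By duality of the operator and trace norms,
$$\|H+R'\|_\pi^2=d^2-2I_\pi(R''H)-\|R''\|_\pi^2\le\big(1+C\sqrt{n/N}\big)d^2. \tag{3}$$

**Step 3: repairing the coupling.** Put $\pi^u(x,y)=\mu^u(x)\sigma_x(y)$. Requiring the second marginal of $\pi^u$ to be $\mu_Y$ imposes at most $n$ homogeneous linear conditions on $u$. Let $v$ be the vector of Lemma 3 for these conditions, built from the same Gaussian vector as $s$. Put $t=s-v$.

Modify $\pi^v$ as follows, for each $i$ and each $y$.

- If $t_i>0$, move mass $t_iw_i\sigma_{x_i'}(y)$ from $(x_i',y)$ to $(x_i,y)$.
- If $t_i<0$, move mass $|t_i|w_i\sigma_{x_i}(y)$ from $(x_i,y)$ to $(x_i',y)$.

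The result $\pi'$ is a coupling of $\mu^s$ and $\mu_Y$. It induces the same joint law of the cell and the node of $Y$ as $\pi^v$ does. With $G=R'(2H+R')$, we therefore have
$$d(X',Y)^2\le\|H+R'\|_{\pi'}^2=I_{\pi^v}(H^2)+I_{\pi'}(G). \tag{4}$$

**Step 4: the first term of (4).** Let $\delta=\pi^v-\pi$. It gives mass zero to each fiber $X\times\{y\}$, and $|\delta|\le\pi$. So it is $1$-balanced on these fibers.

It also gives mass zero to $A\times Y$ for each cell $A$. Writing $\bar f(x)=\sum_y\sigma_x(y)f(x,y)$, Lemma 3(a) gives
$$\mathbb E\Big(\int_{A\times Y}f\,d\delta\Big)^2\le\sum_{i:\,x_i\in A}w_i^2\big(\bar f(x_i)-\bar f(x_i')\big)^2\le\frac{8n}N\,\mu(A)\int_{A\times Y}f^2\,d\pi .$$
So $\delta$ is $(8n/N)$-balanced on the sets $A\times Y$. Since $\mathbb E\delta=0$, Lemma 4 yields
$$\mathbb E\,I_{\pi^v}(H^2)\le I_\pi(H^2)+C\sqrt{n/N}\,d^2. \tag{5}$$

**Step 5: the second term of (4).** The $s_i$ are independent and centered, and $G$ vanishes when both arguments lie over the same pair. Hence $\mathbb E\,I_{\pi^s}(G)=I_\pi(G)$.

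To compare $\pi'$ with $\pi^s$, define
$$\nu_i=w_i(\mathbf 1_{x_i}+\mathbf 1_{x_i'})\otimes(\sigma_{x_i}+\sigma_{x_i'}),\qquad\nu=\pi+\sum_i\nu_i .$$
Then $|\pi'-\pi^s|\le\sum_i|t_i|\nu_i$, and both $\pi'$ and $\pi^s$ are at most $2\nu$. Consequently,
$$|I_{\pi'}(G)-I_{\pi^s}(G)|\le2\sum_i|t_i|\iint\big(|G(z,z')|+|G(z',z)|\big)\,d\nu_i(z)\,d\nu(z').$$

The marginal of $\nu$ on $X$ is at most $3\mu$. Its joint law of the cell and the node of $Y$ is at most three times that of $\pi$. Thus $\|2H+R'\|_\nu\le6\|H\|_\pi+3\rho\le Cd$. Since both nodes of each pair are light,
$$\iint\big(R'(z,z')^2+R'(z',z)^2\big)\,d\nu_i(z)\,d\nu(z')\le6\big(e(x_i)+e(x_i')\big)\le Cd^2/N .$$

Apply the Cauchy-Schwarz inequality first to each integral and then to the sum over $i$, using $\sum_i\nu_i\le\nu$. This gives $|I_{\pi'}(G)-I_{\pi^s}(G)|\le C|t|\,d^2/\sqrt N$. By Lemma 3(b), $\mathbb E|t|\le\sqrt n$, so
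$$\mathbb E\,I_{\pi'}(G)\le I_\pi(G)+C\sqrt{n/N}\,d^2. \tag{6}$$

Finally, $I_\pi(H^2)+I_\pi(G)=\|H+R'\|_\pi^2$. Combining (3)–(6) proves (2). ∎

## B. Proofs for Section 4

### Proof of Lemma 8

Let $g=k\lfloor n/(2S)\rfloor$, so that $g\ge kn/(4S)$, and put $p=g+h$. We build $k$ networks whose nodes carry a *type* $\kappa\in[p]$, each type having mass $1/p$.

In the $i$-th network, the nodes of type $t\le g$ form a copy of $B_{i+t}$, with indices taken modulo $k$. Each type $g+a$, for $a\in[h]$, consists of one *anchor* node. The number of nodes is $gS/k+h\le n$.

Define a symmetric kernel $f_i$ as follows. Within each copy, it is the kernel of that copy. Between a node $y$ of a copy and anchor $a$, it is $u_a(y)/\sqrt2$, where $u_a(y)$ is the $a$-th feature of $y$. All other entries are zero. For $\Lambda\in\mathbb N$, let $Y_i^\Lambda$ have kernel
$$f_i(y,y')+\Lambda\big(\kappa(y)+\kappa(y')\big).$$
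Apply the same construction to $g$ copies of a featured network with nearly minimal $\Phi$, and use type-preserving couplings. This shows that $F_*\le g\Phi_*/p^2$ for every $\Lambda$.

Suppose that for every $\Lambda$ there is a network $(X,\omega^\Lambda,\mu^\Lambda)$ with at most $gM_0/2$ nodes and $F\le(1+\varepsilon)F_*$. Pass to a subsequence along which the node set is fixed, the measures converge to some $\mu$, and optimal couplings with the $Y_i^\Lambda$ converge to some $\pi_i$. Discard the nodes of $\mu$-mass zero.

If $\pi_i(x,y)>0$ and $\pi_i(x',y')>0$, then $\omega^\Lambda(x,x')-\Lambda(\kappa(y)+\kappa(y'))$ stays bounded. Taking $(x',y')=(x,y)$ shows that $\kappa(y)=\lim\omega^\Lambda(x,x)/(2\Lambda)$. This value depends only on $x$, and we call it $\kappa(x)$. Along a further subsequence, $\omega^\Lambda(x,x')-\Lambda(\kappa(x)+\kappa(x'))$ converges to a kernel $f$. The couplings $\pi_i$ preserve types, and
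$$\frac1k\sum_i\|f-f_i\|_{\pi_i}^2\le(1+\varepsilon)\,g\Phi_*/p^2 .$$

For $t\le g$, let $X_t$ consist of the nodes of type $t$, with measure $p\mu$, kernel $f$, and features
$$u_a(x)=\frac p{\sqrt2}\sum_{\kappa(x')=g+a}\mu(x')\big(f(x,x')+f(x',x)\big).$$
Keep only the terms within a copy and between a copy and an anchor, and apply Jensen's inequality to the latter. This gives $\sum_t\Phi(X_t)\le(1+\varepsilon)g\Phi_*$.

At least half of the $X_t$ have at most $M_0$ nodes, so $\sum_t\Phi(X_t)\ge g\Phi_*+g\Delta/2$. This contradicts $\varepsilon\Phi_*<\Delta/2$. Hence some $\Lambda$ requires more than $gM_0/2$ nodes. A common affine change of the entries multiplies all distances by the same constant, so the entries may be placed in $[0,1]$. ∎

### A formula for the featured cost

Let $B$ have measure $\mu$, and fix couplings of $B$ with the $B_i$. Let $\bar\omega(x,x')$ and $\bar u(x)$ be the averages over $i$ of the conditional expectations of $\omega_{B_i}$ and $u_{B_i}$, given the nodes of $B$. Completing the square shows that the average cost of these couplings is at least
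$$c_0-\|\bar\omega\|_\mu^2-\int|\bar u|^2\,d\mu. \tag{7}$$
Here $c_0$ is the average over $i$ of $\|\omega_{B_i}\|^2+\int|u_{B_i}|^2$. Equality holds when $\omega_B=\bar\omega$ and $u_B=\bar u$.

### Proof of Proposition 9

The uniform network on $[b]$, with kernel $\sqrt b\,\mathbf 1[A=A']$ and zero features, has squared distance at most $5$ to $B_0$ and at most $1/k$ to each other input. Thus $\Phi_*\le6/k$.

Now take any $B$, with optimal couplings. For a node $x$, let $q_x$ be the conditional law of $j$ under the coupling with $B_0$. Let $p_x^i$ be the conditional law of $A$ under the coupling with $B_i$. Write $\operatorname{avg}$ for the average over $1\le i<k$, and put
$$a=\operatorname{avg}\int(1-\max p_x^i)\,d\mu,\qquad a'=\int(1-\max q_x)\,d\mu .$$

**The kernel.** We have $\bar\omega=(1-\frac1k)P-\frac1kQ$, where
$$P(x,x')=\sqrt b\,\operatorname{avg}\langle p_x^i,p_{x'}^i\rangle,\qquad Q(x,x')=\sqrt{kb}\,\langle q_x,q_{x'}\rangle .$$
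The matrix $\Sigma=kb\int q_xq_x^T\,d\mu$ is positive semidefinite and doubly stochastic, so $\operatorname{tr}\Sigma^2\le\operatorname{tr}\Sigma$. Therefore
$$\|Q\|_\mu^2=\frac{\operatorname{tr}\Sigma^2}{kb}\le\int|q_x|^2d\mu\le1-a'.$$
The same argument, together with convexity, gives $\|P\|_\mu^2\le1-a$.

Let $T^i=\int p_x^iq_x^T\,d\mu$. This is a probability matrix with $kb^2$ entries, so
$$I_\mu(PQ)=b\sqrt k\,\operatorname{avg}\|T^i\|_F^2\ge\frac1{b\sqrt k}.$$

**The features.** Let $t_\theta(x)$ be the mean of $j_\theta$ under $q_x$. Let $k_\theta\ge\lfloor(k-1)/m\rfloor$ be the number of indices $i$ with $\theta(i)=\theta$. Then
$$|\bar u_\theta|\le\beta|t_\theta|+\gamma_\theta,\qquad\beta=\frac1{k\sqrt m},\qquad\gamma_\theta=\frac{k_\theta}{k^{3/2}} .$$
A union bound over coordinates gives $\sum_\theta(1-|t_\theta(x)|)\ge2(1-\max q_x)$. With $\gamma=\min_\theta\gamma_\theta$, it follows that
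$$\int|\bar u|^2d\mu\le\sum_\theta(\beta+\gamma_\theta)^2-4\beta\gamma\,a'.$$

**The excess.** Take the uniform measure on $[b]\times\{\pm1\}^m$, mapped to $B_0$ by $j$ and to $B_i$ by $(A,j_{\theta(i)})$. Then $a=a'=0$, and the bounds on $\|P\|$, $\|Q\|$, $I_\mu(PQ)$ and $\int|\bar u|^2$ are all equalities. By (7), this alignment attains $\Phi_*$, and in general
$$\Phi(B)-\Phi_*\ge\Big(1-\frac1k\Big)^2a+\Big(\frac1{k^2}+4\beta\gamma\Big)a'+\frac2k\Big(1-\frac1k\Big)\Big(I_\mu(PQ)-\frac1{b\sqrt k}\Big).$$
All three terms are nonnegative.

The coefficient of $a'$ is at least $(km)^{-3/2}$. For $k\le m$, this follows from the term $k^{-2}$. For $k>m$, it follows from $k_\theta\ge k/(4m)$. Since $b\ge2m^{3/2}$, the claimed bound holds whenever $a>0.1$ or $a'>0.1$.

Suppose instead that $a,a'\le0.1$, and that $B$ has at most $kb^2/4$ nodes. For each node $x$, mark the entry $(\arg\max p_x^i,\arg\max q_x)$ of $T^i$. At most $kb^2/4$ entries are marked, and on average over $i$ they carry mass at least $0.8$. By the Cauchy-Schwarz inequality, $\operatorname{avg}\|T^i\|_F^2\ge2.5/(kb^2)$. The third term is then at least $1/(k^{3/2}b)$. ∎

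### Proof of Proposition 10

Put $N=r^m$, and take $L^1$ and $L^2$ norms with respect to the uniform probability measure on the grid. Let $A_\theta$ be the operator that averages over coordinate $\theta$, and define the seminorm
$$\|h\|_*=\frac1m\sum_\theta\|A_\theta h\|_1 .$$

**Step 1: reduction to line averages.** Let $\alpha=1-1/m$, and take any $B$ with optimal couplings. Block $l$ of $\bar u(x)$ is a nonnegative vector $p_{x,l}\in\mathbb R^r$ with sum $\alpha$. So $|p_{x,l}|^2\le\alpha\max p_{x,l}$. Since $c_0=m-1$, formula (7) gives
$$\Phi(B)\ge\alpha\Big(1+\int\sum_l(\alpha-\max p_{x,l})\,d\mu\Big).$$

Let $z(x)$ be the grid point with coordinates $\arg\max p_{x,l}$, and let $f'$ be the density of its law. The integral above is the average over $\theta$ of the expected number of coordinates in which $z(x)_{-\theta}$ differs from the node of $B_\theta$ coupled with $x$. Each such expectation is at least the total variation distance $\frac12\|A_\theta(f-f')\|_1$. Hence
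$$\Phi(B)\ge\alpha\big(1+\tfrac12\|f-f'\|_*\big),$$
and the support of $f'$ has no more points than $B$ has nodes.

The grid itself, with density $f$, zero kernel and features $\alpha(e_{z_1},\dots,e_{z_m})$, attains the value $\alpha$. Thus $\Phi_*=\alpha$. It remains to find a density $f$ such that
$$\|f-f'\|_*\ge c_1/\sqrt r\quad\text{for all densities }f'\text{ supported on at most }c_1N\text{ points}. \tag{8}$$

**Step 2: line averages nearly determine a typical sign vector.** Let $\xi$ be uniform in $\{\pm1\}^{[r]^m}$, and put
$$G_\xi=\frac1m\sum_\theta\sin\big(\sqrt r\,A_\theta\xi\big).$$
The $m$ axis-parallel lines through $z$ meet only at $z$. So, given $\xi(z)$, the $m$ summands at $z$ are independent. Each has conditional mean $\zeta\,\xi(z)$, where
$$\zeta=\sin(r^{-1/2})\cos(r^{-1/2})^{r-1}\ge\frac1{3\sqrt r}.$$
Hence $\mathbb E\|G_\xi/\zeta-\xi\|_2^2\le9r/m$.

The eigenvalues of $\bar A=\frac1m\sum_\theta A_\theta$, counted with multiplicity, are distributed as $\mathrm{Bin}(m,1/r)/m$. Let $\Pi$ be the spectral projection of $\bar A$ onto eigenvalues at most $2/r$. By Chebyshev's inequality,
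$$\mathbb E\|(I-\Pi)\xi\|_2^2=\operatorname{tr}(I-\Pi)/N\le r/m .$$
Therefore $\mathbb E\|\Pi G_\xi/\zeta-\xi\|_2\le4\sqrt{r/m}=1/16$. Call $\xi$ *good* if this norm is at most $1/8$. At least half of all sign vectors are good.

Suppose $h_\theta=A_\theta h_\theta$ for each $\theta$. Testing against unit vectors in the range of $\Pi$ and applying the Cauchy-Schwarz inequality gives
$$\Big\|\Pi\,\frac1m\sum_\theta h_\theta\Big\|_2^2\le\frac2r\cdot\frac1m\sum_\theta\|h_\theta\|_2^2 .$$
Take $h_\theta=\sin(\sqrt rA_\theta\xi)-\sin(\sqrt rA_\theta\xi')$, and use $|\sin x-\sin y|^2\le2|x-y|$. For good $\xi$ and $\xi'$, we obtain
$$\|\xi-\xi'\|_2\le\tfrac14+6\big(\sqrt r\,\|\xi-\xi'\|_*\big)^{1/2}.$$
In particular, two good vectors with $\|\xi-\xi'\|_*\le1/(64\sqrt r)$ differ in at most $N/4$ places.

**Step 3: counting.** Suppose that (8) fails for every density $f$. Apply this to the normalization of $1+\xi$, for each good $\xi$. We obtain a function $h\ge0$, with at most $c_1N$ nonzero values and sum at most $2N$, such that $\|1+\xi-h\|_*\le2c_1/\sqrt r$. If $\xi\equiv-1$, take $h=0$.

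Round each value of $h$ independently and without bias to a neighboring integer, obtaining $\tilde h$. Then $\mathbb E\|A_\theta(h-\tilde h)\|_2^2\le c_1/(4r)$ for each $\theta$. If $c_1$ is small enough, some outcome therefore satisfies
$$\|1+\xi-\tilde h\|_*\le\frac1{128\sqrt r}.$$

Each such $\tilde h$ is a nonnegative integer vector with sum at most $3N$ and at most $s=\lfloor c_1N\rfloor$ nonzero entries. For small $c_1$, the number of these vectors is at most
$$\binom Ns\binom{3N+s}s\le(4e^2/c_1^2)^{c_1N}\le2^{N/10}.$$
By Step 2, the good vectors sharing one $\tilde h$ lie in a Hamming ball of radius $N/4$, which has at most $2^{0.82N}$ elements. So there are at most $2^{0.92N}<2^{N-1}$ good vectors, a contradiction. This proves (8), and with it the proposition. ∎
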